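# Searching Cyclic AND/OR Graphs with Monotone Heuristics in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm S2 of Mahanti, Ghose and Sadhukhan finds a minimal-cost solution graph in an implicit AND/OR graph with cycles. It makes at most $N$ expansions and takes $O(N^3)$ time, where $N$ counts the internal nodes that are tips of potential solution graphs costing no more than the optimum. Priority queues reduce the time to $O(N^2\log N)$.

We present an algorithm, S3, for monotone (consistent) heuristics and bounded branching. Let $C$ be the optimal cost, and let $\delta>0$ be a known lower bound on the arc costs. For any $0<\eta\le1$, S3 finds an exactly optimal solution graph with at most $(1+\eta)N$ expansions, in time $\eta^{-1}N\,\mathrm{polylog}(N+C/\delta)$. It is deterministic, accepts real costs, and places no restriction on the cycles. The parameter $N$ is the same as in the analysis of S2.

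## 1 Introduction

AND/OR graphs [Martelli and Montanari 1978; Nilsson 1980] describe problems that are solved either by choosing one alternative or by solving several parts. Such a graph is usually too large to write down. A search algorithm generates it from the start node and uses heuristic estimates to keep the generated portion small. AO\* does this for acyclic graphs, and several later algorithms allow cycles [Chakrabarti 1994; Jiménez and Torras 2000; Bonet and Geffner 2005].

A framework for the cyclic case was given in [Mahanti, Ghose and Sadhukhan 2003], cited below as [MGS 2003]. Its main results, Theorems 5.1–5.3, concern the algorithm S2. With an admissible heuristic, S2 returns the optimal cost, expands only nodes of a certain set $V$, and runs in $O(N^3)$ time, where $N=|V|$. Heaps replace one factor $N$ by $\log N$. Another factor $N$ comes from revising costs after every expansion. To our knowledge, no subquadratic bound in terms of $N$ was known for cyclic AND/OR graphs, even with the zero heuristic and a polynomially bounded optimal cost.

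This paper makes three contributions.

1. We give algorithm S3. Suppose that the heuristic is monotone, the branching is bounded, and arc costs are at least a known $\delta>0$. Then S3 finds an optimal solution graph with at most $(1+\eta)N$ expansions in
$$O(\eta^{-1}NL^5\log^3N)\ \text{ time},\qquad L=\log(N+C/\delta),$$
where $C$ is the optimal cost (Theorems 5.1 and 5.2). For fixed $\eta$ and polynomially bounded $C/\delta$, this is $N\,\mathrm{polylog}\,N$. S3 also recognizes finite graphs without a solution.

2. We introduce *clean walks*, which certify that a node belongs to $V$ without reference to a minimal-cost potential solution graph.

3. We construct a *cover* of a shortest-path tree. It lets the search postpone an AND node that closes a cycle, and resume it when it is approached from another side, without repeatedly traversing the region in between.

Monotonicity is a stronger assumption than the admissibility that S2 needs. We claim no subquadratic bound for heuristics that are only admissible.

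## 2 Definitions and Previous Work

### 2.1 Definitions

The implicit graph $G$ has a start node $s$, terminal leaves, nonterminal leaves, and internal nodes of type AND or OR. A node has at most $b$ children, where $b$ is a constant. Every arc has a cost $c(n,y)\ge\delta>0$. As in [MGS 2003], we assume throughout that $G$ has a solution graph or is finite. Arithmetic operations and the generation or recognition of a node take unit time. Inside bounds, $\log x$ means $\log_2(2+x)$.

The *explicit graph* $G'$ consists of the nodes and arcs generated so far. A *potential solution graph* (psg) below $n$ is a finite acyclic subgraph of an explicit graph, rooted at $n$. It contains one arc out of each of its expanded OR nodes and all arcs out of each of its expanded AND nodes. Its remaining nodes are its *tips*. It is a *solution graph* if all its tips are terminal.

For a function $f$ with values in $[0,\infty]$, write
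$$Ff(n)=\begin{cases}\min_y\{c(n,y)+f(y)\}&\text{if $n$ is an OR node},\\ \sum_y\{c(n,y)+f(y)\}&\text{if $n$ is an AND node},\end{cases}$$
where $y$ ranges over the children of $n$.

The heuristic $\hat h\ge0$ equals $0$ at terminal leaves and $\infty$ at nonterminal leaves. It is *monotone* if $\hat h\le F\hat h$ at every internal node. **We assume monotonicity from now on**, except in Remark 5.1. The cost of a psg is obtained by assigning $\hat h$ to its tips and adding up costs along its arcs as in $F$. This is the sum-cost criterion.

We use three cost functions.

- $h^*(n)$ is the least cost of a solution graph below $n$ in $G$.
- $h'(n)$ is the least cost of a psg below $n$ in $G'$.
- $h^+(n)$ is the least cost of a solution graph below $n$ in $G'$.

An empty minimum is $\infty$, so we do not distinguish the type-II and type-III nodes of [MGS 2003]. At every unexpanded node of $G$ we put $h'=\hat h$. At such a node $h^+$ is $0$ if the node is terminal, and $\infty$ otherwise.

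**Definition 2.1** [MGS 2003]. If $G$ has a solution graph, $V$ is the set of internal nodes that are tips of a psg below $s$ of cost at most $h^*(s)$, in some explicit graph. Otherwise $V$ is the set of all internal nodes. We put $N=|V|$.

The set $V$ is finite, since branching is bounded and costs are at least $\delta$.

We use the standard identity $h^*=Fh^*$ at internal nodes, and the following result.

**Knuth's algorithm** [Knuth 1977]. Let $U$ be a finite set of internal nodes, and let values $f\in[0,\infty]$ be prescribed outside $U$. For $n\in U$, let $f(n)$ be the least cost of a psg below $n$ when the nodes of $U$ count as expanded and the tips carry the prescribed values. Then $f=Ff$ on $U$. These values, and choices of arcs attaining them, can be computed in $O(|U|\log|U|)$ time.

In particular, $h'=Fh'$ and $h^+=Fh^+$ at expanded nodes.

Suppose $g(n)=Fg(n)<\infty$. The children that *determine* $g(n)$ are one minimizing child if $n$ is an OR node, and all children if $n$ is an AND node. Their $g$-values are at most $g(n)-\delta$.

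**Lemma 2.1.**

(i) If $f\le Ff$ and $g=Fg$ on a finite set $U$, and $f\le g$ outside $U$, then $f\le g$ everywhere.

(ii) We have $\hat h\le h'\le h^*\le h^+$, and $h'\le Fh'$ at all internal nodes. Expansions never decrease $h'$.

**Proof.** (i) Take a counterexample $n$ with least $g(n)$. The children that determine $g(n)$ satisfy $f\le g$. Hence $f(n)\le Ff(n)\le g(n)$, a contradiction.

(ii) Induction along a solution graph gives $\hat h\le h^*$. The chain of inequalities now follows from (i), with $U$ the set of expanded nodes. At an unexpanded internal node, $h'=\hat h\le F\hat h\le Fh'$. Finally, apply (i) to the old and the new $h'$. $\Box$

### 2.2 Algorithms for OR Graphs and Acyclic AND/OR Graphs

On OR graphs, A\* with a monotone heuristic runs in near-linear time. Helmert et al. [2019] obtain a near-linear number of expansions for admissible heuristics too, up to a logarithmic factor depending on the costs. They combine cost limits with expansion budgets, and the outer loop of S3 borrows this idea.

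AO\* can take quadratic time even on shortest-path problems, as Felzenszwalb and McAllester [2007] point out. Their algorithm A\*LD avoids this and allows cycles. However, it works upwards from the leaves with a different kind of heuristic, so its work is not bounded in terms of $V$.

### 2.3 Algorithms for Cyclic AND/OR Graphs

Both S2 and the algorithm of Jiménez and Torras [2000] revise costs after each expansion. With Knuth's algorithm, S2 takes $O(N^2\log N)$ time. The faster shortest-hyperpath algorithm of Chen et al. [2026] affects only the logarithmic factor. Incremental revision [Ramalingam and Reps 1996] is also quadratic in the worst case: on a path with $\hat h=0$, each expansion changes $h'$ at every earlier node.

For the Boolean problem, Liu and Smolka [1998] give a local algorithm that is linear in the part of the graph it explores. That part may include regions that can no longer affect the start node. Jensen et al. [2023] study how to eliminate such regions. Neither work concerns minimal costs.

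### 2.4 Motivation for the Present Work

To save time, one would like to expand many nodes between two cost revisions. Cycles make this dangerous.

Let $s$ be an OR node with a terminal child at cost $C$ and an AND child $u$. Let the children of $u$ be $s$ and $v$, where $v$ is the root of an infinite binary OR tree. All other costs are $1$, and $\hat h=0$. Every psg containing $v$ would contain a cycle, so $V=\{s,u\}$. A forward search with cost limit $C$ nevertheless expands $2^{\Omega(C)}$ nodes.

Nor can an AND node simply be discarded when one of its children lies on the current path. In general it may be needed later along another path, and the relevance of that path depends on costs not yet known.

We therefore work at geometrically increasing cost levels. If an AND node costs at most $r$, then at most one of its children costs more than $r/2$. Given the answers at level $r/2$, level $r$ is a shortest-path problem in which some arc weights may be requested only along suitable paths. Section 3 develops the tools for this problem.

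Several ingredients are classical. We obtain exact answers from reduced costs by scaling, as in [Gabow 1985; Klein and Subramanian 1997]. We use ball growing [Awerbuch 1985] and heavy paths [Sleator and Tarjan 1983]. The reduction of branching equations to a sequence of path problems resembles Newton's method over semirings [Esparza, Kiefer and Luttenberger 2010]. Recursive splitting of a shortest-path tree is familiar from work on replacement paths [Harada et al. 2024].

## 3 Framework for Searching between Cost Revisions

### 3.1 Reduced Lengths and Clean Walks

Let $\pi$ be the function $h'$, frozen at a moment when $h'(s)<\infty$. We call $\gamma=h^*(s)-\pi(s)$ the *gap*. For an internal node $u$ with $\pi(u)<\infty$, the *length* of an arc $(u,y)$ is
$$\ell(u,y)=\begin{cases}c(u,y)+\pi(y)-\pi(u)&\text{if $u$ is an OR node},\\ \sigma(u):=F\pi(u)-\pi(u)&\text{if $u$ is an AND node}.\end{cases}$$

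Lengths are nonnegative by Lemma 2.1. We consider only walks of finite length. Since $\ell(u,y)\ge\delta+\pi(y)-\pi(u)$,
$$\text{every closed walk with at least one arc has length at least }\delta. \tag{1}$$

**Definition 3.1.** A walk $s=n_0,\dots,n_k$ is *clean* if, for each AND node $n_j$ with $j<k$, no child of $n_j$ other than $n_{j+1}$ occurs among $n_0,\dots,n_j$.

A clean walk may repeat nodes.

**Lemma 3.1.** If a clean walk of length at most $\gamma$ ends at an internal node $n$, then $n\in V$.

**Proof.** We may assume $h^*(s)<\infty$. Take such a walk with the fewest arcs. Removing a closed subwalk preserves cleanness, so the walk is simple.

Suppose that an AND node $n_j$ has a child $n_m$ with $m>j+1$. Going directly from $n_j$ to $n_m$ does not increase the length, since all arcs out of $n_j$ have the same length. It preserves cleanness, since $n_{j+1}$ is not among $n_0,\dots,n_j$. This contradicts minimality. Hence, for every AND node $n_j$ with $j<k$, all children other than $n_{j+1}$ lie off the walk.

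Expand exactly $n_0,\dots,n_{k-1}$. The walk, together with the arcs to these other children, is a psg with tip $n$. If its tips carried the values $\pi$, its cost would telescope to $\pi(s)$ plus the length of the walk. As $\hat h\le\pi$, its cost is at most $\pi(s)+\gamma=h^*(s)$. $\Box$

### 3.2 Balls

Consider a directed graph with nonnegative arc weights, from which some nodes have been *removed*. Each node has a *size*. This is $1$ for a node of $G$, and $1$ plus the out-degree for a node of the covers defined in Section 3.3. Let $\kappa\ge2$ be such that the nodes that can be explored have total size at most $2^{\kappa-1}$.

**Definition 3.2.** To *grow a ball from $x$ with step $r$*, run Dijkstra's algorithm from $x$ among the nodes not removed. Let $B_j$ be the set of nodes within distance $jr$. Stop at the least $j\ge0$ with $\mathrm{size}(B_{j+1})\le2\,\mathrm{size}(B_j)$. The *ball* is $B_{j+1}$, its *radius* is $(j+1)r$, and its *core* is $B_j$. The core is then removed.

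The arcs out of a node need not be known until the node is settled.

**Lemma 3.2.**

(i) Every settled node is within distance $\kappa r$ of $x$.

(ii) A walk of weight at most $r$ that starts in the core and avoids previously removed nodes stays in the ball.

(iii) The sizes of successive balls sum to at most twice the total size of the nodes explored.

**Proof.** If the tests for $0,\dots,j-1$ fail, then $\mathrm{size}(B_j)\ge2^j$, so $j+1\le\kappa$. Part (ii) is the triangle inequality. Part (iii) holds because the cores are disjoint. $\Box$

### 3.3 Covers

Let $D$ be a directed graph with $m$ nodes, bounded out-degree and nonnegative weights. Let $T$ be a spanning shortest-path tree from a root of $D$. Write $T(a)$ for the set of descendants of $a$, including $a$. Every downward path in $T$ is a shortest path of $D$.

**Definition 3.3.** A simple path is *canonical* if, whenever $p$ precedes $y$ on it and $y\in T(p)$, its portion from $p$ to $y$ is the tree path.

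Subpaths of canonical paths are canonical.

**Lemma 3.3.** Every path can be replaced by a canonical path with the same ends and no greater weight.

**Proof.** Let $p$ be the first node, and let $y$ be the last node of the path in $T(p)$. Replace the portion from $p$ to $y$ by the tree path, and repeat from the node after $y$. Each later tree path ends outside $T(p)$, and so avoids $T(p)$ altogether. The same holds at every repetition, so the result is simple and canonical. $\Box$

Partition $T$ into heavy paths by joining each node to a child with the largest subtree. The ancestors of any node lie on $O(\log m)$ heavy paths.

A *stage* has a top node $p$, an entry set $X$, a target set $Y$ and a zone $Z$. There are three types.

- **Type 0.** There is one such stage. Here $p$ is the root, $X=Z=T(p)$ and $Y=\emptyset$.
- **Type 1.** There is one for each heavy path $H$. Here $p$ is the top of $H$, $Y=H$, $X=T(p)\setminus H$ and $Z=T(p)$.
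- **Type 2.** Halve each heavy path recursively. There is one stage for each resulting segment of at least two nodes, the whole path included. Let $p$ and $q$ be the top and bottom of the segment. Then $Y$ is its upper half, $X$ is its lower half, and $Z$ is $T(p)$ without the proper descendants of $q$.

**Definition 3.4.** The *cover* $\Gamma$ has a *hub* $[n]$ for each node $n$ of $D$. For each stage, it has a separate copy of every node of $Z\setminus Y$, and the following arcs.

(i) For $n\in X$, an arc of weight $0$ leads from $[n]$ to the copy of $n$.

(ii) Each arc $(y,z)$ of $D$ with $y\in T(p)\setminus Y$ and $z\in Z$ has a copy. It ends at $[z]$ if $z\in Y$, and at the copy of $z$ otherwise. If $y\in Z$, it starts at the copy of $y$ and has the weight of $(y,z)$. If $y\notin Z$, it starts at the copy of $q$. It then stands for the tree path from $q$ to $y$ followed by $(y,z)$, and has their total weight.

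Each walk in $\Gamma$ *projects* to a walk in $D$ of the same weight. We call the first walk a *lift* of the second.

**Theorem 3.1 (Cover Theorem).**

(i) $\Gamma$ has size $O(m\log^2m)$ and can be built in that time.

(ii) If a walk in $\Gamma$ starts at a hub and its last arc enters $[a]$, then its projection meets $a$ only at the end.

(iii) Let $P$ be a canonical path from $x$ to a proper ancestor $a$ of $x$, lying inside $T(a)$. Then $P$ has a lift from $[x]$ to $[a]$.

**Proof.** (i) A node lies in a zone of a heavy path only if the top of that path is its ancestor. For one heavy path, the type-2 zones at one depth of the halving are disjoint. So each node lies in $O(\log^2m)$ zones. An arc is copied only in stages whose zone contains its head. A stage is built by listing its zone and the incoming arcs of those nodes.

(ii) We show by induction that, whenever the walk is at a hub $[n]$, the projection so far has two properties. It lies in the subtree of the top of the heavy path of $n$, and it contains no node of that heavy path above $n$. This holds at the start. Suppose that the walk next passes through a stage and arrives at $[a]$, where $a\in Y$.

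*Case I: the stage is of type 1, for a path $H$.* Since $n\in T(p)\setminus H$, the subtree of the top of the heavy path of $n$ lies in $T(p)\setminus H$. So does the passage through the stage, until it reaches $a$.

*Case II: the stage is of type 2.* Then $n$ lies below $Y$ on the same heavy path. The earlier projection contains no node of this path in $Y$ or above $Y$. Neither does the passage before it reaches $a$, since it stays in $T(p)\setminus Y$.

In both cases $a$ is visited for the first time, and the two properties hold at $[a]$.

(iii) We use induction on the number of arcs of $P$. Let $H$ be the heavy path of $a$. If $x\notin H$, take the type-1 stage of $H$. If $x\in H$, take the type-2 stage with $a\in Y$ and $x\in X$. Let $a'$ be the first node of $P$ in $Y$.

The portion of $P$ up to $a'$ lies in $T(a)\subseteq T(p)$. If it lies in $Z$, it lifts arc by arc. Otherwise the stage is of type 2. Let $y$ be the last proper descendant of $q$ on this portion. Since $y\in T(x)$, the path from $x$ to $y$ is the tree path, which passes through $q$. The part from $q$ to $y$, together with the next arc, is represented by one arc of the stage. All other nodes of the portion lie in $Z$.

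We thus obtain a lift from $[x]$ to $[a']$. If $a'\ne a$, then $a$ is a proper ancestor of $a'$, and the induction hypothesis applies to the rest of $P$. $\Box$

## 4 Procedure Resolve

Fix $\pi$ and $\kappa$, and define the levels
$$r_i=2^i\,\frac{\delta}{2\kappa},\qquad i=0,1,2,\dots$$
The call Resolve$(x,i)$ finds by how much the cost of $x$ exceeds $\pi(x)$, provided that this amount is at most $r_i$. It stores the answer in a *record* $E_i(x)$, which is $\infty$ if the amount is larger. Records are never changed.

A node is *$i$-high* once $E_i=\infty$ has been recorded for it, and *$i$-low* once a finite value has been recorded. At all levels, terminal leaves count as recorded with $0$, and nodes with $\pi=\infty$ count as recorded with $\infty$.

A *probe at level $i$* is the call Resolve$(s,i)$, started with no other records. The value of $\kappa$ is chosen in Section 5 so that Lemma 3.2 applies to every ball.

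At a level $i\ge1$, the procedure builds *clusters*. A cluster is a ball of $(i-1)$-high nodes with weighted arcs and *exits*. An exit is a way of finishing at a node for a stated cost. The nodes in the core of a cluster are *owned* by it at that level.

An arc is *known* if its weight has been computed, and *pending* otherwise. A pending arc $(u,a)$ leads from an AND node to one of its tree ancestors, and has the *provisional weight* $\sigma(u)$.

### 4.1 The Procedure

Below, $r=r_i$. The subroutines Build, Prepare, Weigh and Query operate at the current level $i$.

**PROCEDURE Resolve$(x,i)$**

- **R1.** If $E_i(x)$ is recorded, return it.
- **R2.** If $i=0$, do the following and return $E_0(x)$.
  - **R2.1.** Grow a ball from $x$ with step $r$ and weights $\ell$, among the nodes with no level-0 record. Expand each settled node if it is not yet expanded. Use no arc out of an AND node that has a $0$-high child.
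  - **R2.2.** Run Knuth's algorithm with $U$ equal to the ball. Outside it, prescribe $\pi+E_0$ at recorded nodes and $\infty$ elsewhere. Call the result $f$.
  - **R2.3.** For each core node, record $f-\pi$ if this is at most $r$, and $\infty$ otherwise.
- **R3.** Call Resolve$(x,i-1)$. If the result is finite, record it as $E_i(x)$ and return it.
- **R4.** If $x$ is not owned, call Build$(x)$. Return Query$(x)$.

**PROCEDURE Build$(x)$**

- **B1.** Grow a ball from $x$ with step $r$ among the nodes not owned. When $u$ is settled, find its arcs and exits as follows.

  *Case I: $u$ is an OR node.* For each child $y$ with $\ell(u,y)\le r$, call Resolve$(y,i-1)$. If $y$ is $(i-1)$-low, give $u$ an exit of cost $\ell(u,y)+E_{i-1}(y)$. Otherwise offer the arc $(u,y)$ with weight $\ell(u,y)$.

  *Case II: $u$ is an AND node.* Apply the first rule that fits.

  (a) If $\sigma(u)>r$, or $u$ is its own child, or some child is $i$-high, do nothing.

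  (b) If some child $a$ is a proper ancestor of $u$ in the Dijkstra tree, create a pending arc $(u,a)$ for one such $a$.

  (c) Call Resolve$(y,i-1)$ for all children $y$. If all are $(i-1)$-low, give $u$ an exit of cost $\sigma(u)+\sum_yE_{i-1}(y)$. If exactly one child $y$ is $(i-1)$-high, offer $(u,y)$ with weight $\sigma(u)+\sum_{v\ne y}E_{i-1}(v)$.

  An offered arc $(u,y)$ of weight $w>r$ is dropped. If $w\le r$ and $y$ is owned, it becomes an exit of $u$ with cost $w+{}$Query$(y)$. Otherwise it becomes a known arc and is relaxed.
- **B2.** Drop the arcs that leave the ball. Drop each pending arc $(u,a)$ for which another child of $u$ is $(i-1)$-high. The result is the cluster $D$, with Dijkstra tree $T$. Its core becomes owned.
- **B3.** Construct the cover $\Gamma$ of $D$ and call Prepare.

**PROCEDURE Prepare**

- **P1.** For each node $z$ with an incoming arc in $D$, let $\mathrm{label}(z)$ be the least depth of the lowest common ancestor of $y$ and $z$, over all arcs $(y,z)$ of $D$. Depth counts arcs of $T$.
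- **P2.** Take these nodes $z$ in order of increasing label. If $[z]$ has not been removed, grow a ball from it in $\Gamma$ with step $r$, using provisional weights for pending arcs. Give the *mark* $\mathrm{label}(z)$ to each unmarked node of the ball. The removals are undone at the end of this step.
- **P3.** Call Weigh$(u,a)$ for each pending arc that has a copy leading to $[a]$ from a node with mark less than $\mathrm{depth}(a)$.
- **P4.** Delete the copies of all arcs still pending, except the copies that end at the hub of a core node of $D$.

**PROCEDURE Weigh$(u,a)$**

- **W1.** If $a$ is $i$-high, or another child of $u$ is $(i-1)$-high, give the arc weight $\infty$.
- **W2.** Otherwise call Resolve$(v,i-1)$ for each child $v\ne a$, and give the arc weight $\sigma(u)+\sum_{v\ne a}E_{i-1}(v)$.

In either case the arc is now known, and all its remaining copies use this weight.

**PROCEDURE Query$(y)$**, in the cover of the cluster that owns $y$

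- **Q1.** If $[y]$ has no stored value, do the following.
  - **Q1.1.** Grow a ball from $[y]$ with step $r$ among the nodes without a stored value. When a node is settled, first call Weigh for each pending arc of which a copy leaves it.
  - **Q1.2.** By a backward run of Dijkstra's algorithm, find for each node of the ball the cheapest way to travel inside the ball and then finish. One finishes by taking an exit, or by entering a node with a stored value and paying that value. The exits of $D$ are placed at the copies in the type-0 stage.
  - **Q1.3.** Store these values at the core nodes of this ball, replacing values above $r$ by $\infty$.
- **Q2.** Record the value of $[y]$ as $E_i(y)$ and return it.

**Remark 4.1.** The following facts are immediate from the procedure.

(i) For $i\ge1$, an $i$-high node is $(i-1)$-high.

(ii) Expansions take place only in R2.1. Every node of a cluster has finite $\pi$ and is $0$-high, so it has been expanded.

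(iii) Query calls Resolve only at lower levels. Hence the set of removed nodes of a graph does not change while a ball is being grown in it.

### 4.2 Working of Resolve

Take $\pi=0$, $\delta=1$ and $r_i=16$. Let $a$ be an OR node with a terminal child at cost $9$ and a child $p$. Let $p$ have the single child $u$, an AND node with children $a$ and $v$. Let $v$ have a terminal child. All other costs are $1$.

Resolve$(a,i)$ builds the cluster $\{a,p,u\}$, in which $(u,a)$ is pending. No copy of this arc that enters $[a]$ can be reached from $[a]$. So the call returns $9$ without expanding $v$.

Suppose that Resolve$(p,i)$ is called later from elsewhere in $G$. From $[p]$ such a copy can be reached. Only now is the arc weighed and $v$ expanded. The weight is $2+1=3$, and the call returns $1+3+9=13$.

### 4.3 Analysis of Resolve

We first show that the records are correct, and then that the expanded nodes are reached by short clean walks.

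**Definition 4.1.** A *valuation* for a probe is a function $g\ge\pi$ that is $0$ at terminal leaves and satisfies $g=Fg$ at every node expanded by the time the probe ends. Its *excess* is $e=g-\pi$, with $e=\infty$ where $\pi=\infty$. Put $e_i(n)=e(n)$ if $e(n)\le r_i$, and $e_i(n)=\infty$ otherwise.

By Lemma 2.1, the functions $h'$ and $h^+$ computed after the probe are both valuations. At an expanded node $u$ with finite $\pi(u)$,
$$e(u)=\min_y\{\ell(u,y)+e(y)\}\quad\text{(OR)},\qquad e(u)=\sigma(u)+\sum_ye(y)\quad\text{(AND)}. \tag{2}$$

Fix a valuation. The *true weight* of an arc $(u,y)$ of a level-$i$ cluster is $\ell(u,y)$ if $u$ is an OR node, and $\sigma(u)+\sum_{v\ne y}e_{i-1}(v)$ if $u$ is an AND node. It is at least the provisional weight.

In Lemmas 4.1 and 4.2 we assume that all records made so far are correct, that is, $E_j=e_j$. Arcs made known in B1 then carry their true weights. Pending arcs lead to ancestors, so $T$ is a shortest-path tree for the true weights.

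**Lemma 4.1.** Give a level-$i$ cluster its true weights.

(i) A walk from any node $y$, followed by an exit, costs at least $e(y)$.

(ii) If $y$ is in the core and $e(y)\le r_i$, then some canonical path from $y$, followed by an exit, costs exactly $e(y)$.

**Proof.** (i) By (2), every exit of $u$ costs at least $e(u)$. Also, every arc $(u,z)$ of true weight $w$ satisfies $e(u)\le w+e(z)$.

(ii) Let $d$ be the distance from the root, and let $\rho$ be the radius of the ball. Consider a node $u$ of the ball with
$$e(u)\le r_i,\qquad d(u)+e(u)\le\rho. \tag{3}$$
The node $y$ satisfies (3). We claim that $u$ has an exit of cost $e(u)$, or an arc $(u,z)$ of $D$ with true weight $e(u)-e(z)$.

If $u$ is an OR node, a minimizing child in (2) yields such an exit or an offered arc of this weight.

If $u$ is an AND node, rule (a) does not apply, because $g(u)$ is finite and all terms in (2) are at most $r_i$. At most one child has excess above $r_{i-1}=r_i/2$. Under rule (b), that child is $a$. The pending arc then survives B2 and has true weight $e(u)-e(a)$. Under rule (c), we obtain the required exit or offered arc.

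The offered arc has weight at most $r_i$. If its head $z$ is owned, it becomes an exit of cost $e(u)$. Otherwise $z$ lies in the ball, by (3). This proves the claim.

The head $z$ again satisfies (3), and $g(z)\le g(u)-\delta$. So by following such arcs from $y$ we reach an exit, at total cost $e(y)$. Now apply Lemma 3.3 and part (i). $\Box$

The next lemma explains the purpose of Prepare.

**Lemma 4.2.** Let $P$ be a canonical path of true weight at most $r_i$. If an arc $(u,a)$ of $P$ is still pending after P3, then all nodes of $P$ before $a$ lie in $T(a)$.

**Proof.** Suppose not. Since $u\in T(a)$, there is a last arc $(y,z)$ of $P$ before $(u,a)$ that enters $T(a)$ from outside. As $P$ is simple, $z\ne a$. The lowest common ancestor of $y$ and $z$ is a proper ancestor of $a$, so $\mathrm{label}(z)<\mathrm{depth}(a)$.

By Theorem 3.1(iii), the portion of $P$ from $z$ to $a$ has a lift. This lift consists of a walk $W$ from $[z]$ to some node $\xi$, followed by a copy of $(u,a)$ into $[a]$. The provisional weight of $W$ is at most $r_i$.

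Consider the first ball in P2 whose core meets $W$. It is grown no later than the turn of $z$, and it contains $\xi$ by Lemma 3.2(ii). So the mark of $\xi$ is at most $\mathrm{label}(z)$. Step P3 therefore weighs $(u,a)$, a contradiction. $\Box$

**Theorem 4.1.** For every valuation, every record made by a probe satisfies $E_i(n)=e_i(n)$.

**Proof.** We use induction on the order in which records are made. The initial records, and those made in R3, are correct.

*Case I: records made in R2.3.* Lemma 2.1(i) gives $g\le f$. Let $d$ and $\rho$ refer to the ball of R2.1. Suppose that some node $u$ of the ball satisfies (3) with $i=0$ and has $f(u)>g(u)$. Choose it with least $g(u)$.

Each child $z$ that determines $g(u)$ has $\ell(u,z)+e(z)\le e(u)\le r_0$. In particular, none is $0$-high, so the arcs out of $u$ are used. Either $z$ has a finite record, in which case $f(z)=g(z)$, or $z$ is in the ball and satisfies (3), in which case $f(z)=g(z)$ by the choice of $u$. Hence $f(u)\le g(u)$, a contradiction.

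Every core node with $e\le r_0$ satisfies (3), so its record is correct. The other core nodes receive $\infty$, since $f\ge g$.

*Case II: records made in Q2.* For a node $\xi$ of the cover as it stands after P4, let $\mu(\xi)$ be the least true cost of a walk from $\xi$ followed by an exit.

Weigh assigns true weights, except that it may assign $\infty$ to an arc whose head is $i$-high. By Lemma 4.1(i), no walk that finishes at total cost at most $r_i$ uses such an arc.

The values found in Q1.2 are at least $\mu$. Let $\xi$ be in the core of the ball of Q1.1, with $\mu(\xi)\le r_i$. By Lemma 3.2(ii), an optimal walk from $\xi$ stays in the ball until it finishes or meets a node with a stored value. By induction, every stored value therefore equals $\mu$ if $\mu\le r_i$, and equals $\infty$ otherwise.

It remains to compare $\mu([y])$ with $e(y)$ for an owned node $y$. Projection and Lemma 4.1(i) give $\mu([y])\ge e(y)$.

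Conversely, let $e(y)\le r_i$, and take the canonical path of Lemma 4.1(ii). Cut it after each arc $(u,a)$ that was still pending after P3. By Lemma 4.2, the piece ending with $(u,a)$ lies in $T(a)$, so it lifts from hub to hub by Theorem 3.1(iii). Also, $a$ is an ancestor of $y$, and so belongs to the core of $D$. The last arc of this lift therefore survives P4. Its other arcs survive because they represent known arcs.

The final piece has only known arcs and lifts to the type-0 stage, where the exit is available. Hence $\mu([y])\le e(y)$. $\Box$

**Definition 4.2.** An *$i$-context* of $x$ is a clean walk from $s$ to $x$ whose nodes, except possibly the last, are $i$-high.

Contexts appear only in the analysis. The procedure does not store them.

**Lemma 4.3.** Suppose that Resolve$(x,i)$, with $i\ge1$, is called when $x$ has an $i$-context of length $t$. Whenever this call or one of its subroutines calls Resolve$(v,i-1)$, the node $v$ has an $(i-1)$-context of length at most $t+4\kappa r_i$.

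**Proof.** Write $r=r_i$. In R3 the given context serves.

In every other case, we extend the context by a walk from $x$ to a parent $u$ of $v$, and then by the arc $(u,v)$, which has length at most $r$. The extension to $u$ uses nodes of level-$i$ clusters, including the one being built. All nodes up to $u$ are therefore $(i-1)$-high. The length of an arc never exceeds its computed or provisional weight.

A step out of an AND node along an arc of finite computed weight preserves cleanness. Indeed, the other children are $(i-1)$-low, so they do not occur earlier on the walk. It remains to examine pending arcs and the last step $(u,v)$.

*Case I: the call is made directly in B1.* Use the tree path to $u$, of length at most $\kappa r$. If $u$ is an AND node, rules (a) and (b) did not apply. So no child of $u$ lies on the context or on the tree path.

In the remaining cases the call is made by Weigh$(u,a)$, and the test in W1 has failed. Thus $a$ is not $i$-high. No other child of $u$ was $(i-1)$-high at that test, so none of them lies on the walk up to $u$. We must show that $a$ does not lie on it either.

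*Case II: Weigh is called in Query$(y)$.* Either $y=x$, or $y$ is reached from $x$ by a tree path of the ball being grown in B1 and one offered arc. The nodes before $y$ are thus $i$-high or not owned. By P4 the node $a$ is owned, so it is none of them.

From $y$, follow the projection of the Dijkstra path in the cover, and then the tree path to $u$ that the copy of $(u,a)$ may include. By Theorem 3.1(ii), this walk avoids $a$. All its arcs have finite computed weights. The extension, including $(u,v)$, has length at most
$$(\kappa r+r)+\kappa r+\kappa r+r\le4\kappa r.$$

*Case III: Weigh is called in P3.* The mark that caused the call came from a ball around a hub $[z]$ with $\mathrm{label}(z)<\mathrm{depth}(a)$. So there is an arc $(y,z)$ of $D$ such that $a$ is not a common ancestor of $y$ and $z$.

If $z\notin T(a)$, go from $x$ to $z$ by the tree path. Otherwise $y\notin T(a)$, and we take the tree path to $y$ followed by $(y,z)$. Continue from $z$ to $u$ as in Case II, using the Dijkstra path of P2. By Theorem 3.1(ii), this continuation, including its first node $z$, avoids $a$. The length bound is as in Case II.

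This walk may use pending arcs. At step B2, the other children of their tails were not $(i-1)$-high, whereas all nodes of the walk up to $u$ were. Hence these steps also preserve cleanness. $\Box$

**Theorem 4.2.** Every node expanded by a probe at level $i$ is the end of a clean walk of length at most $8\kappa r_i$. In particular, if $8\kappa r_i\le\gamma$, the probe expands only nodes of $V$.

**Proof.** The walk consisting of $s$ alone is an $i$-context. By Lemma 4.3, each call Resolve$(x,0)$ has a $0$-context of length at most $4\kappa(r_1+\dots+r_i)$. Extend it by the Dijkstra path from $x$ to a settled node. This path has length at most $\kappa r_0<\delta$.

Let $u$ be an AND node on this path, other than its last node. It has no $0$-high child, so none of its children lies on the context before $x$. Suppose that it had a child on the path at or before $u$. All arcs out of $u$ have the same length, so there would be a closed walk of length at most $\kappa r_0$, contrary to (1).

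The extended walk is therefore clean, and its length is at most $8\kappa r_i$. The last assertion follows from Lemma 3.1. $\Box$

**Lemma 4.4.** If the total number of expanded nodes stays at most $K$, a probe at level $i$ takes $O((i+1)K\log^3K)$ time and $O((i+1)K\log^2K)$ storage. This also holds if the probe is interrupted.

**Proof.** Fix a level. By Lemma 3.2(iii), its balls in $G$ have $O(K)$ nodes in total. Ancestor and common-ancestor tests take $O(\log K)$ time each, using pointers to the $2^j$-th ancestors. By Theorem 3.1(i), the covers have total size $O(K\log^2K)$.

In each cover, Lemma 3.2(iii) applies once to the balls of P2, and once to the balls of all queries together. With heaps, a ball costs $O(\log K)$ time per unit of size. Each pending arc is weighed at most once. A call whose answer is already stored takes constant time, which we charge to the caller.

An interruption leaves at most two balls unfinished at each level, and each has size $O(K\log^2K)$. Summing over the levels gives the bounds. $\Box$

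## 5 Algorithm S3

A probe is certain to stay inside $V$ when its level is small compared with the gap, but the gap is unknown. S3 tries the levels in increasing order and gives each probe a small expansion budget.

The input includes a number $\eta\in(0,1]$. The constants $A$ and $A'$ depend only on $b$ and are fixed in Section 5.2.

### 5.1 The Algorithm

**PROCEDURE Update.** Compute $h'$ and $h^+$ on $G'$ by Knuth's algorithm. If $h'(s)=h^+(s)<\infty$, output a solution graph of this cost and terminate with SUCCESS. If $h'(s)=\infty$, terminate with FAILURE.

**ALGORITHM S3**

- **S3.1.** Let $G'$ consist of $s$. Call Update.
- **S3.2.** Repeat the following *round*.
  - **S3.2.1.** Expand an internal tip of a minimal-cost psg below $s$. Call Update.
  - **S3.2.2.** Let $K$ be the number of nodes expanded so far. Let $\lambda\ge4$ be the least power of two with $2^\lambda\ge\max\{K,h'(s)/\delta\}$. Put
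  $$\kappa=A\lambda,\qquad Q=\left\lfloor\frac{\eta K}{A'\lambda^3}\right\rfloor,$$
  and let $I$ be the least index with $r_I\ge2^\lambda\delta$.
  - **S3.2.3.** For $i=0,1,\dots,I$, do the following. Set $\pi=h'$ and run a probe at level $i$. *Cut it off* if it has made $Q$ new expansions and asks for another. Keep its expansions, discard its records and clusters, and call Update. If the probe was cut off, end the round.

### 5.2 Analysis of S3

By Lemma 2.1, $\lambda$ never decreases. Also, $I=O(\lambda)$.

Choose $A\ge1$ so that, when at most $2^{\lambda+1}$ nodes are expanded, these nodes and each cover built on them have size at most $2^{A\lambda-1}$. Theorem 3.1(i) permits this. We take $A'$ large enough that $(I+1)Q\le K$. A round then never has more than $2K$ expanded nodes, so Lemma 3.2 applies to all its balls. One more condition on $A'$ follows Lemma 5.3.

When S3.2.1 is reached, $h'(s)<h^+(s)$. A minimal-cost psg thus has finite cost and is not a solution graph, so it has an internal tip. This tip belongs to $V$, since $h'(s)\le h^*(s)$.

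**Lemma 5.1.** If a probe at level $i$ is not cut off, then the next Update terminates S3 or raises $h'(s)$ by more than $r_i$.

**Proof.** Apply Theorem 4.1 to the new functions $h'$ and $h^+$. If $E_i(s)$ is finite, both equal $\pi(s)+E_i(s)$ at $s$. If $E_i(s)=\infty$, then $h'(s)-\pi(s)>r_i$. $\Box$

Call a probe *wasteful* if it expands a node outside $V$. This can happen only when $h^*(s)<\infty$.

**Lemma 5.2.** After a wasteful probe at level $0$, the next Update terminates S3, even if the probe was cut off.

**Proof.** Such a probe settles internal nodes in order of their $\ell$-distance $d$ from $s$. The restriction on AND nodes in R2.1 has no effect, since the only $0$-high nodes at that time have $\pi=\infty$. The Dijkstra paths are clean, as shown in the proof of Theorem 4.2. By Lemma 3.1, an expanded node outside $V$ has $d>\gamma$. Hence all internal nodes with $d\le\gamma$ have been expanded.

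Let $g$ be the new $h'$, and consider the nodes $u$ with $d(u)+g(u)-\pi(u)\le\gamma$. They include $s$, and each is terminal or expanded. If $u$ is among them, then by (2) so are the children that determine $g(u)$. Following these children from $s$ gives a solution graph in $G'$ of cost $g(s)$. So $h^+(s)=h'(s)$. $\Box$

**Lemma 5.3.** For each value of $\lambda$, there are $O(\lambda^2)$ wasteful probes. The implied constant does not depend on $A'$ or $\eta$.

**Proof.** By Lemma 5.2, at most one is at level $0$. Let $\gamma_1,\dots,\gamma_m$ be the gaps at the start of the others, in order.

Suppose that the $j$-th of these is at level $i\ge1$. Theorem 4.2 gives $\gamma_j<8\kappa r_i$. The probe immediately before it was at level $i-1$ and was not cut off. By Lemma 5.1, that probe lowered the gap by more than
$$r_{i-1}\ge\max\{r_0,\ \gamma_j/(16\kappa)\}.$$
For $j\ge2$, that probe is the $(j-1)$-th wasteful probe or a later one. Since gaps never increase,
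$$\gamma_{j-1}>r_0\qquad\text{and}\qquad\gamma_{j-1}>\Bigl(1+\frac1{16\kappa}\Bigr)\gamma_j .$$
For $m\ge2$ we obtain
$$r_0\Bigl(1+\frac1{16\kappa}\Bigr)^{m-2}<\gamma_1<8\kappa\,2^Ir_0 .$$
Hence $m=O(\kappa(I+\log\kappa))=O(\lambda^2)$. $\Box$

We choose $A'$ so that the number in Lemma 5.3 is at most $A'\lambda^2$.

**Theorem 5.1.** Let $G$ be an AND/OR graph, possibly with cycles, with bounded branching and arc costs at least a known $\delta>0$. Suppose that $G$ has a solution graph or is finite. Let $\hat h$ be monotone, and let $0<\eta\le1$. Then:

1. S3 terminates after at most $(1+\eta)N$ expansions;
2. it outputs a solution graph of cost $h^*(s)$ if one exists, and reports FAILURE otherwise.

**Proof.**

1. Consider any moment, and let $K^*$ be the number of nodes expanded by then. Only wasteful probes expand nodes outside $V$. The number of such nodes is therefore at most
$$\sum_{\lambda=4,8,16,\dots}A'\lambda^2\cdot\frac{\eta K^*}{A'\lambda^3}=\frac{\eta K^*}{2}.$$
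Thus $K^*\le N/(1-\eta/2)\le(1+\eta)N$. Every round takes finite time and expands a new node, so S3 terminates.

2. This follows from the tests in Update and from $h'(s)\le h^*(s)\le h^+(s)$. $\Box$

### 5.3 Complexity Analysis of S3

**Definition 5.1.** If $G$ has a solution graph, let $C=h^*(s)$. Otherwise let $C$ be the largest finite cost of a psg below $s$ in any explicit graph, or $0$ if there is none. Put $L=\log(N+C/\delta)$.

**Theorem 5.2.** Under the assumptions of Theorem 5.1, and for $N\ge1$:

1. S3 runs in $O(\eta^{-1}NL^5\log^3N)$ time;
2. S3 requires $O(NL\log^2N)$ storage.

**Proof.** At every execution of S3.2.2 we have $K\le2N$ and $h'(s)\le C$. So $\lambda=O(L)$. The storage bound follows from Lemma 4.4.

A round contains $O(L)$ probes, each at a level $O(L)$. By Lemma 4.4, a round with parameter $K$ takes $O(L^2K\log^3N)$ time, including its calls to Update.

*Case I: rounds that end with a cut-off.* Counting S3.2.1, such a round expands at least $Q+1>\eta K/(A'\lambda^3)$ nodes. Its time per expanded node is thus $O(\eta^{-1}L^5\log^3N)$. At most $2N$ nodes are expanded in all.

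*Case II: the other rounds.* Unless such a round is the last, its probe at level $I$ is completed. Lemma 5.1 then gives $h'(s)>r_I\ge2^\lambda\delta$, so the next value of $\lambda$ is larger. There are therefore $O(\log L)$ such rounds, each taking $O(NL^2\log^3N)$ time.

Adding the two cases proves the time bound. $\Box$

**Remark 5.1.** The tests in Update are sound for every admissible heuristic. One may therefore run S3 and the heap version of S2 in alternate steps, abandon S3 if it meets a violation of monotonicity, and accept the first answer. This combination is correct on every input covered by [MGS 2003], and takes $O(N^2\log N)$ time on all of them. For monotone heuristics it also meets the time bound of Theorem 5.2.

## 6 Summary and Future Work

For monotone heuristics and bounded branching, an optimal solution of a cyclic AND/OR graph can be found in time linear in $N$, up to factors polylogarithmic in $N$ and $C/\delta$. The number of expansions exceeds the bound for S2 by an arbitrarily small fraction, and the storage exceeds it by a polylogarithmic factor.

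The result is a worst-case bound. We have not implemented S3 or tried to minimize its logarithmic factors. Two questions remain open. The first is whether a subquadratic bound holds for all admissible heuristics, for which reduced lengths may be negative. The second is whether the dependence on $\log(C/\delta)$ can be removed. This matters when shared subproblems make the optimal cost exponential in $N$, in which case Theorem 5.2 does not improve on $O(N^2\log N)$.
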